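# Two Outputs Identify a ReLU Generator Against Learners of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theorems for deep generative models constrain the learned model as well as the true one: it must have the correct latent dimension, and its decoder must be injective or generic. We show that two observed coordinates make these constraints unnecessary. Suppose the data come from a ReLU or leaky ReLU network of any depth, applied to a spherical Gaussian mixture with distinct, affinely spanning means and distinct variances. Take any continuous piecewise affine decoder, with any spherical mixture prior in any latent dimension, that reproduces the data distribution. For almost all true weights that keep enough neurons active, this decoder is the true network composed with an affine map. The true latent dimension may be arbitrarily larger than the number of outputs. The threshold is sharp: with one output, the conclusion fails for almost every such network.

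## 1 INTRODUCTION

The latent variables of a generative model are often read as the factors that produced the data. This reading requires *identifiability*: all models that fit the data should have the same latent variables, up to a simple transformation. Without restrictions, nonlinear models are not identifiable (Hyvärinen and Pajunen, 1999). Positive results use auxiliary variables (Khemakhem et al., 2020) or structure in the prior and the decoder.

The closest results to ours concern Gaussian mixture priors and piecewise affine decoders $f\colon\mathbb R^d\to\mathbb R^p$. Kivva et al. (2022) identify such a model up to an affine map when $d\le p$ and both the true and learned decoders are injective. Wu (2026) permits non-injective and discontinuous decoders when $d=p$, provided every piece is invertible and both models satisfy a genericity condition. The general frameworks of Xi and Bloem-Reddy (2023) and Squires and Ravikumar (2026) also impose injectivity throughout the model class.

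These results leave two questions open. First, can the assumptions on the *learned* decoder be removed? In practice the latent dimension is unknown and the network is overparameterized. Moreover, exact solutions typically form a null set of parameters, so there is no reason for a solution to be generic. Second, is identification possible when $d>p$? Kivva et al. (2022) regard this as unlikely without stronger assumptions or a weaker notion of identifiability.

In this work, we answer both questions for spherical mixture priors. All nondegeneracy conditions are placed on the true model. The learner may use any latent dimension, any number of components, and any continuous piecewise affine decoder. Unlike Kivva et al. (2022) and Wu (2026), we do not treat general component covariances.

**Contributions** We make three contributions:

1. We show that the output distribution determines a finite *signature* attached to the faces of the decoder. We also show that a scalar decoder can almost always be altered without changing this distribution (Section 3).
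2. We prove a *factorization theorem*: if the true model is regular, then every model with the same output distribution factors through it by an affine map (Section 4).
3. We verify regularity for almost all sufficiently active ReLU and leaky ReLU networks with $p\ge2$. Hence two outputs are necessary and sufficient, for every depth and every $d\ge 2$ (Section 5).

## 2 NOTATION

We work with distributions rather than samples. The standard facts that we use are stated in Appendix A.

**Polyhedra** A **complex** is a finite polyhedral complex covering a Euclidean space. Its **cells** and **facets** are its faces of codimension zero and one. A **ridge** of a full-dimensional polyhedron is a face of codimension two. We write $\mathcal L(F)$ for the space of affine functions vanishing on $F$, so that $\dim\mathcal L(F)=\operatorname{codim}F$. A map is **continuous piecewise affine (CPA)** if it is affine on each closed face of some complex. Its **piece** on a cell is the affine map that agrees with it there.

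**Gaussians** A **spherical mixture** is a finite sum $Q=\sum_k\pi_k\,\mathcal N(m_k,\sigma_k^2I)$ with $\pi_k,\sigma_k>0$. We let $\gamma_k(F)$ denote the integral of the $k$th Gaussian density over $F$, with respect to Hausdorff measure of dimension $\dim F$.

**Linear Algebra** We write $a\odot b=(ab^\top+ba^\top)/2$. This matrix vanishes only if $a=0$ or $b=0$, and it is indefinite if $a$ and $b$ are linearly independent. An affine map is a **co-isometry** if its linear part $T$ satisfies $TT^\top=I$.

## 3 PIECEWISE AFFINE GENERATIVE MODELS

### 3.1 Basic Definitions

A **model** is a pair $\mathsf M=(Q,f)$, where $Q$ is a spherical mixture on some $\mathbb R^d$ and $f\colon\mathbb R^d\to\mathbb R^p$ is CPA. Its output distribution is $f_\sharp Q$. Throughout, $\mathsf M$ is the true model, and $\mathsf M'=(Q',f')$ is a learned model on $\mathbb R^{d'}$ with components indexed by $l$.

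**Definition 1.** $\mathsf M'$ **factors through** $\mathsf M$ if there is an affine map $\tau\colon\mathbb R^{d'}\to\mathbb R^d$ with
$$f'=f\circ\tau\qquad\text{and}\qquad\tau_\sharp Q'=Q.$$
We call $\mathsf M$ **universally identifiable** if every model with the same output distribution factors through it.

Such a $\tau$ is surjective, so $d'\ge d$. When $d'=d$, we recover the usual notion of affine identifiability. We cannot ask for $\tau$ to be invertible in general, since a learner may append latent coordinates that its decoder ignores.

### 3.2 An Obstruction for One Output

With one output, a spare latent coordinate can be used in a less trivial way.

**Proposition 1.** *Let $p=1$, and suppose that $f$ has linearly independent gradients on two cells that share a facet. Then $(Q,f)$ is not universally identifiable, for any $Q$.*

The proof, in Appendix B.1, uses $d'=d+1$ and the classical polarization rearrangement (Brock and Solynin, 2000).

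### 3.3 Signatures

Fix a component $k$, an affine subspace $E$, and an affine map $x\mapsto Ax+c$. Let $x_E$ be the point of $E$ nearest to $m_k$, and let $\Pi_E$ be the orthogonal projection onto the directions of $E$. The associated **label** is
$$(a,V)=(Ax_E+c,\ \sigma_k^2A\Pi_EA^\top),$$
the mean and covariance of the output when the component is conditioned on $E$. The label of a face is obtained from its affine hull and the restriction of $f$.

A **chain** $(k;F_0,\dots,F_r)$ consists of a component, a cell $F_0$, and faces such that $F_i$ is a facet of $F_{i-1}$. Its **word** is the sequence of labels of its faces. Let $A$ be the Jacobian on $F_0$, and let $\nu_i$ be the inward unit normal to $F_i$ within $F_{i-1}$. The **weight** of the chain is
$$\pi_k\,\gamma_k(F_r)\;\kappa_1\otimes\cdots\otimes\kappa_r,\qquad\kappa_i=\sigma_k^2A\nu_i.$$
The **signature** assigns to each word the total weight of the chains with that word.

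**Example 1** (Absolute value). Let $Q=\mathcal N(0,1)$ and $f(x)=|x|$. Both cells have label $(0,1)$, and the origin has label $(0,0)$. The signature is $1$ on the word $((0,1))$ and $2/\sqrt{2\pi}$ on the word $((0,1),(0,0))$.

**Lemma 1.** *Models with the same output distribution have the same signature, for any choice of their complexes.*

The proof is in Appendix B.2. It uses differential equations for Gaussian integrals over polyhedra, of the kind studied by Koyama (2016), and an independence argument for iterated integrals in the style of Deneufchâtel et al. (2011). Basu and Ghosh (1978) earlier used the non-elementary nature of the Gaussian integral to prove identifiability.

One-letter words have positive weights, so the learner's cells must carry true labels. The weights of longer words can cancel, so a non-generic learner may have faces that the signature does not see. Excluding such faces is the main difficulty below.

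## 4 MAIN RESULTS

### 4.1 Regular Models

Let $f$ be a fully connected network with biases, an affine output layer, and activation $s\mapsto\max(s,\alpha s)$ for a fixed $\alpha\in[0,1)$. Number the hidden neurons $1,\dots,N$ in order of their layers.

A **pattern** $S\in\{+,-\}^N$ gives slope $1$ to the neurons marked $+$ and slope $\alpha$ to the others. Replacing each activation by multiplication with its slope yields affine preactivations $h_{S,n}$, with gradients $u_{S,n}$, and an affine output $f_S$, with Jacobian $A_S$. The pattern is **realized** if $\operatorname{sign}h_{S,n}(x)=S_n$ for all $n$ at some point $x$.

Let $S^i$ denote $S$ with entry $i$ flipped. Then
$$f_{S^i}=f_S+w_{S,i}\,h_{S,i},\qquad h_{S^i,j}=h_{S,j}+c_{S,ij}\,h_{S,i},\tag{1}$$
for vectors $w_{S,i}\in\mathbb R^p$ and scalars $c_{S,ij}$, where $c_{S,ij}=0$ unless $j$ is in a later layer than $i$. The function $h_{S,i}$ depends only on the entries of $S$ in earlier layers. The vector $w_{S,i}$ depends only on $S_i$ and the entries in later layers.

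Given a set $I$ of $d$ neurons with independent gradients, define $e_i,\tilde e_i\in\mathbb R^p$ for $i\in I$ by
$$A_S=\sum_{i\in I}e_iu_{S,i}^\top,\qquad\tilde e_i=e_i+w_{S,i}-\sum_{j\in I,\,j>i}c_{S,ij}\,e_j.\tag{2}$$
When these neurons meet at a vertex, $e_i$ and $\tilde e_i$ give the output directions along the two edges on which only neuron $i$ is nonzero. Finally, write $\lambda_{k,S}=(f_S(m_k),\sigma_k^2A_SA_S^\top)$ for the label of a cell.

**Definition 2.** The prior $Q$ is **diverse** if its means are distinct and affinely span $\mathbb R^d$, and its variances are distinct. The model $(Q,f)$ is **regular** if $d\ge2$, the prior is diverse, the first layer has more than $d$ neurons, no $h_{S,n}$ vanishes at any $m_k$, and the following hold for all realized $S,\tilde S$:

- **(R1)** Any $d$ of the $u_{S,n}$ are linearly independent, as are any $d+1$ of the $h_{S,n}$.
- **(R2)** For each $k$, distinct nonempty intersections of the hyperplanes $\{h_{S,n}=0\}$, including $\mathbb R^d$ itself, have distinct labels under $f_S$.
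- **(R3)** Any two of the $w_{S,n}$ are linearly independent.
- **(R4)** For all $I$ and $i\in I$, the vectors $e_i$ and $\tilde e_i$ are linearly independent.
- **(R5)** If $S\ne\tilde S$, then $A_SA_S^\top$ and $A_{\tilde S}A_{\tilde S}^\top$ are linearly independent.
- **(R6)** Let $(\Delta a,\Delta V)=\lambda_{\tilde k,\tilde S}-\lambda_{k,S}$. If some $w\neq0$ satisfies $\Delta a\in\operatorname{span}(w)$ and $\theta^\top\Delta V\theta=0$ for all $\theta\perp w$, then $k=\tilde k$, and $S,\tilde S$ differ in at most one entry.

### 4.2 Factorization Theorem

**Theorem 1.** *Every regular model is universally identifiable.*

Fix a regular $\mathsf M$, a model $\mathsf M'$ with the same output distribution, and a complex for $f'$. Write $f'_P$ for the piece on a cell $P$, and $A'_P$ for its Jacobian. We use three lemmas, proved in Appendices B.3–B.5. The first attaches a true pattern to each learned cell.

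**Lemma 2** (Patterns). *After rescaling $\mathbb R^{d'}$, there are a surjection $l\mapsto k(l)$ with $\sigma'_l=\sigma_{k(l)}$, an injective affine map $\iota\colon\mathbb R^d\to\mathbb R^{d'}$, and a realized pattern $S=S(P)$ for each cell $P$, such that*
$$f'_P(m'_l)=f_S(m_{k(l)}),\qquad A'_PA_P'^\top=A_SA_S^\top,\qquad f'_P\circ\iota=f_S.\tag{3}$$
*The patterns of cells that share a facet differ in at most one entry.*

Write points of $\mathbb R^{d'}$ as $\iota(x)+\zeta$, where $\zeta$ lies in the orthogonal complement $\mathcal Z$ of the directions of $\iota$. A **slice** is a set on which $\zeta$ is fixed. The next lemma says that the restrictions of $f'$ to slices are translates of one function.

**Lemma 3** (Rigidity). *There are CPA maps $g$ and $\tau$ with $f'=g\circ\tau$ and $\tau(\iota(x)+\zeta)=x+t(\zeta)$. Each piece of $\tau$ is a co-isometry that sends every $m'_l$ to $m_{k(l)}$.*

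Its proof turns on one identity. If a single facet at a vertex is distorted, by an amount $\eta$, then $\eta\,e_i\odot\tilde e_i$ must be positive semidefinite. By (R4), this forces $\eta=0$.

For a first-layer neuron $n$, write $h_n$ and $u_n$, since these do not depend on $S$. Let $H_n=\{h_n>0\}$ and $\Omega_n=\tau^{-1}(H_n)$.

**Lemma 4** (Masses and areas). *We have $g=f$. For every $k$ and every first-layer neuron $n$, summing over the $l$ with $k(l)=k$ gives*
$$\sum_l\pi'_l=\pi_k,\qquad\sum_l\pi'_l\gamma'_l(\Omega_n)=\pi_k\gamma_k(H_n),\qquad\sum_l\pi'_l\gamma'_l(\partial\Omega_n)=\pi_k\gamma_k(\partial H_n).\tag{4}$$

*Proof of Theorem 1.* By Lemmas 3 and 4, $f'=f\circ\tau$. If $k(l)=k(\tilde l)$, then every piece of $\tau$ takes the same value at $m'_l$ and $m'_{\tilde l}$, so $\tau$ is invariant under translation by their difference. These two components also have the same variance. Thus (4) gives, for each $l$ and $k=k(l)$,
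$$\gamma'_l(\Omega_n)=\gamma_k(H_n),\qquad\gamma'_l(\partial\Omega_n)=\gamma_k(\partial H_n).$$
Since $\sigma'_l=\sigma_k$, the set $\Omega_n$ attains equality in the Gaussian isoperimetric inequality. It is therefore a half-space up to a null set.

Now $\Omega_n=\{h_n(x)>-u_n\cdot t(\zeta)\}$ with $t$ continuous, so $u_n\cdot t$ is affine. The first-layer gradients span $\mathbb R^d$, so $\tau$ is affine. By Lemma 3, it maps component $l$ to component $k(l)$, and (4) gives $\tau_\sharp Q'=Q$. ∎

## 5 APPLICATIONS

### 5.1 ReLU and Leaky ReLU Networks

Call a pattern **wide** if each hidden layer has more than $d$ nonzero slopes, at least one of which is $1$. A network is **live** if all of its realized patterns are wide. For leaky ReLU, this means that the hidden widths exceed $d$ and no layer is entirely negative on a cell. For ReLU, it means that more than $d$ neurons per layer are active on every cell. Some condition of this kind is needed for ReLU, since a deep ReLU network is constant on an open set of parameters.

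**Theorem 2.** *Fix $d\ge2$, a diverse prior $Q$ on $\mathbb R^d$, a slope $\alpha\in[0,1)$, and an architecture with at least one hidden layer. For Lebesgue-almost every parameter at which $f$ is live, the model $(Q,f)$ is universally identifiable if and only if $p\ge2$.*

The proof, in Appendix C, checks the hypotheses of Theorem 1 and Proposition 1. Liveness is typical of wide networks:

**Claim 1.** *Consider $L$ hidden layers of width $q$. If the neurons' weight–bias vectors are independent with symmetric densities, then the network is live with probability at least $1-L(q+1)^{d(L+1)}2^{-q}$.*

### 5.2 Noisy Observations

Suppose that the outputs of both models pass through the same Markov kernel. If this kernel is *measure-separating* in the sense of Squires and Ravikumar (2026), meaning injective on distributions, then equality of the noisy distributions implies $f_\sharp Q=f'_\sharp Q'$. Theorems 1 and 2 therefore apply unchanged. An example is additive noise with a known, nowhere vanishing characteristic function.

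## 6 METHODOLOGICAL IMPLICATIONS

Under Theorem 1, enlarging the learner creates no spurious exact solutions. The true latent vector is an affine readout of the learned one, and $d$ is the dimension of the span of the rows of the learned Jacobians. The two requirements on the learner, a spherical mixture prior and a CPA decoder, can both be built into the architecture. Mixtures with proportional covariances are also covered, after a linear change of variables.

Our conclusion concerns the function $f$. Recovering weights from that function is a separate problem, studied for example by Grillo and Montúfar (2026).

## 7 DISCUSSION

We have determined how many outputs are needed to identify a generic live network against learners of unrestricted size. Two directions remain open.

**Other priors.** We use sphericity and distinct variances to give each learned cell a single pattern, and spanning means to construct the slices. Our proof does not cover general covariances, or a true prior with only one component.

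**Approximate fits.** Our results assume exact equality of distributions, and they provide neither a sample complexity nor an algorithm. A quantitative version would need a stable form of Lemma 1.

## A BACKGROUND

**Polyhedra** If a polyhedron has a vertex, then so does each of its nonempty faces, and its vertices are connected by bounded edges. In a finite tiling by convex polyhedra, the tiles containing a given point are connected through common boundaries of codimension one near that point. This follows by taking a generic path in a small ball.

**The Complex of a Network** Subdividing $\mathbb R^d$ by the sign of each preactivation in turn gives a complex on whose faces $f$ is affine (Grigsby and Lindsey, 2022). For a regular model, its cells correspond to the realized patterns. Each cell has a vertex, because the first-layer gradients span $\mathbb R^d$. We always use this complex for the true network.

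**Gaussian Isoperimetry** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. If a polyhedral set has standard Gaussian measure $\Phi(a)$ with $a\in\mathbb R$, then its boundary has Gaussian area at least $\varphi(a)$ (Borell, 1975; Sudakov and Tsirelson, 1978). Half-spaces attain equality, and any set attaining equality is a half-space up to a null set (Carlen and Kerce, 2001).

## B DEFERRED PROOFS (MAIN RESULTS)

### B.1 Proof of Proposition 1

Let $P,\tilde P$ be the two cells. Choose a unit vector $e$ along which $f$ increases on $P$ and decreases on $\tilde P$. On $\mathbb R^d\times\mathbb R$, define the co-isometries
$$\tau_\pm(z,\xi)=\Lambda z\pm\xi e/\sqrt2,\qquad\Lambda=I-(1-1/\sqrt2)ee^\top.$$
Both send $Q'=\sum_k\pi_k\,\mathcal N((\Lambda^{-1}m_k,0),\sigma_k^2I)$ to $Q$. Set
$$f'=\max(f\circ\tau_+,f\circ\tau_-)\ \text{ for }\xi\ge0,\qquad f'=\min(f\circ\tau_+,f\circ\tau_-)\ \text{ for }\xi\le0.$$
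This map is CPA. At the two points $(z,\pm\xi)$, it takes the same unordered pair of values as $f\circ\tau_+$. Since $Q'$ is symmetric in $\xi$, we have $f'_\sharp Q'=f_\sharp Q$.

On the line in direction $e$ through a relative interior point of $P\cap\tilde P$, the function $f$ has a strict local extremum. Thus the line contains $x\in\operatorname{int}P$ and $\tilde x\in\operatorname{int}\tilde P$ with $f(x)=f(\tilde x)$. Choose $(z,\xi)$ with $\tau_+(z,\xi)=x$ and $\tau_-(z,\xi)=\tilde x$. Near this point, $f'$ is the maximum or minimum of two distinct affine functions that agree there. Hence $f_P\circ\tau_+$ is a piece of $f'$. The same argument at $(z,-\xi)$ shows that $f_P\circ\tau_-$ is a piece.

These two pieces differ by a nonzero multiple of $\xi$. Since also $f'(z,0)=f(\Lambda z)$, the gradients of $f'$ span a space of larger dimension than those of $f$. This is impossible if $f'=f\circ\tau$ with $\tau$ affine. ∎

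### B.2 Proof of Lemma 1

Consider sequences $\omega=(\ell_0,\dots,\ell_r)$ of polynomials $\ell_i(s)=a_i+v_is$ with $v_0>\dots>v_r$. Let $\omega^-$ be $\omega$ without its first entry. Define analytic functions $I_\omega$ by
$$I_\omega'=\ell_0I_\omega,\quad I_\omega(0)=1\quad(r=0),\qquad I_\omega'=\ell_0I_\omega+I_{\omega^-},\quad I_\omega(0)=0\quad(r\ge1).$$

**Claim 2.** *The functions $I_\omega$ are linearly independent.*

*Proof.* We prove independence over the rational functions. Suppose there is a relation $\sum_\omega\rho_\omega I_\omega=0$ on a finite set of sequences closed under $\omega\mapsto\omega^-$. Order this set by length, breaking ties arbitrarily. Choose a nonzero relation whose largest sequence $\omega^*=(\ell_0,\ell_1,\dots)$ is as small as possible, and normalize so that $\rho_{\omega^*}=1$.

Differentiate the relation and subtract $\ell_0$ times the original. The result involves only sequences smaller than $\omega^*$, so all of its coefficients vanish:
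$$\rho_\omega'+(\ell_0(\omega)-\ell_0)\rho_\omega+\sum_{\psi:\ \psi^-=\omega}\rho_\psi=0.$$
If $\omega$ is as long as $\omega^*$, the sum is zero. A nonzero rational function cannot have a nonzero polynomial as its logarithmic derivative. Thus $\rho_\omega=0$ unless $\omega$ begins with $\ell_0$.

If $\omega^*$ has one entry, this gives $I_{\omega^*}=0$, which is false. Otherwise, the equation at $\omega=(\omega^*)^-$ reads $\rho'+(\ell_1-\ell_0)\rho+1=0$. A rational solution has no pole, since $\rho'$ would have a pole of higher order. There is also no polynomial solution, since $\ell_1-\ell_0$ has degree one. ∎

*Proof of Lemma 1.* Choose $\theta\in\mathbb R^p$ so that $a\mapsto\theta\cdot a$ and $V\mapsto\theta^\top V\theta$ are injective on the finitely many means and covariances in the labels of the two models. Fix a component with density $\varphi_k$, and a face $F$ with label $(a,V)$. Let $M_F(s)=\int_Fe^{s\,\theta\cdot f}\varphi_k$.

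Within $F$, the vector field $\sigma_k^2(\Pi_FA^\top\theta)\,e^{s\,\theta\cdot f}\varphi_k$ has divergence
$$(s\,\theta^\top V\theta-\theta\cdot f+\theta\cdot a)\,e^{s\,\theta\cdot f}\varphi_k.$$
The divergence theorem, which applies by Gaussian decay, gives
$$M_F'=(\theta\cdot a+s\,\theta^\top V\theta)M_F+\sum_G(\theta\cdot\kappa_G)M_G,$$
where $G$ ranges over the facets of $F$ and $\kappa_G=\sigma_k^2A\nu_G$.

Passing from $F$ to $G$ lowers $V$ by $\kappa_G\kappa_G^\top/\sigma_k^2$. So along a chain of nonzero weight, the polynomials $\theta\cdot a+s\,\theta^\top V\theta$ form a sequence $\omega$ as above. By induction on dimension and uniqueness for linear differential equations,
$$\int e^{s\,\theta\cdot f}\,dQ=\sum_{\text{chains of nonzero weight}}\pi_k\gamma_k(F_r)\prod_{i=1}^r(\theta\cdot\kappa_i)\;I_\omega(s).$$
By Claim 2, the two signatures of each word have the same pairing with $\theta^{\otimes r}$. The word determines each $\kappa_i$ up to scale, so both signatures are multiples of one tensor. That tensor pairs nontrivially with $\theta^{\otimes r}$, so the signatures agree. ∎

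### B.3 Proof of Lemma 2

By Lemma 1 for one-letter words, the labels of the learned cells are exactly the $\lambda_{k,S}$ with $S$ realized. These labels are distinct, by (R5) and the distinctness of the $\sigma_k$. For a fixed cell $P$, all components give multiples of $A'_PA_P'^\top$. By (R5), they all have the same pattern $S(P)$.

Across a facet, the piece changes by $w\beta$, where $w\in\mathbb R^p$ and $\beta$ is an affine function defining the facet. The change in each label then satisfies the hypothesis of (R6), or is zero. Hence the index $k$ does not change, and the pattern changes in at most one entry. Since the cells are connected through facets, $k=k(l)$ depends only on $l$. This map is onto because every true label occurs.

The equation $\sigma_l'^2A'_PA_P'^\top=\sigma_{k(l)}^2A_SA_S^\top$ shows that $\sigma'_l/\sigma_{k(l)}$ is independent of $l$. Rescale so that this ratio is one.

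Choose $d+1$ affinely independent means $m_k$, and let $\iota$ send each to some $m'_l$ with $k(l)=k$. Then (3) holds. If the linear part of $\iota$ annihilates $v$, then $A_Sv=0$ for all realized $S$. Comparing patterns across a generic point of each first-layer hyperplane gives $u_n\cdot v=0$ for all first-layer $n$. Thus $v=0$. ∎

### B.4 Proof of Lemma 3

By Lemma 2, the learner's facets are of three kinds:

- A **switch** of neuron $n$ separates patterns $S$ and $S^n$. By (1) and (3), the piece changes by $w_{S,n}\beta$, where $\beta$ vanishes on the facet and $\beta\circ\iota=h_{S,n}$.
- A **fold** separates different pieces with the same pattern. Its defining function satisfies $\beta\circ\iota=0$, and so depends only on $\zeta$.
- An **idle** facet separates equal pieces.

For a face $F$, let $I(F)$ be the set of neurons that have a switch containing $F$.

**Claim 3.** *For any pattern $S$ of a cell containing $F$, the functions $h_{S,n}$ with $n\in I(F)$ span the same space as the functions $\beta\circ\iota$ of the switches containing $F$. If $\operatorname{codim}F\le d$, then $|I(F)|\le\operatorname{codim}F$.*

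*Proof.* By (1), the first span does not change as we move between cells containing $F$, so it contains the second. Also by (1), $h_{S,n}$ does not depend on the cell modulo the second span, and it belongs to that span for a cell next to a switch of $n$ containing $F$. This proves equality. The bound follows from (R1), since the second span lies in $\mathcal L(F)\circ\iota$. ∎

**Geometry of a Slice** Choose a finite hyperplane arrangement in $\mathcal Z$ such that the projection of every face is a union of closed faces of the arrangement. Call its open cells **chambers**. If $d'=d$, there is a single chamber.

A face meets all of the slices over a chamber, or none of them. If it meets them, then its projection has full dimension, so $\beta\mapsto\nabla(\beta\circ\iota)$ is injective on $\mathcal L(F)$. Thus these slices are transversal to every face that they meet, and they meet no fold. We identify each slice with $\mathbb R^d$.

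**Claim 4.** *A slice over a chamber is tiled by convex polyhedra, called **regions**, with the following properties.*

1. *Each region has one pattern and one piece of $f'$, and its boundary is covered by switches.*
2. *Around a generic point of a ridge there are exactly four regions, with patterns $S,S^i,S^j,S^{ij}$ for some $i<j$. The two switches of $i$ there have the same function $\beta$.*
3. *Adjacent regions share a whole facet. All regions containing a point have the same smallest face containing it.*
4. *Each vertex of a region lies on exactly $d$ of its facets, which belong to distinct neurons.*

*Proof.* (1) Suppose the slice is tiled by convex polyhedra on which the first $n-1$ entries of the pattern are constant. Within a tile, $u_{S,n}$ is fixed, so the switches of $n$ lie in parallel hyperplanes. Entry $n$ is constant between consecutive hyperplanes. Cut the tile along those across which it changes. After $N$ steps, the interior of each tile meets only idle facets, and adjacent tiles have different patterns.

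(2) A generic point of a ridge lies in the relative interior of a face $F$ of codimension two. The two facets of the region there are not parallel, so they belong to different neurons. By Claim 3, $I(F)=\{i,j\}$ with $i<j$. All patterns around $F$ have the same $h_{S,i}$. By transversality, the switches of $i$ have one function $\beta$, and entry $i$ is constant on each side of $\{\beta=0\}$.

On each side, the switches of $j$ likewise lie in one half-hyperplane. Along a loop around $F$, entry $j$ changes a positive even number of times. Hence it changes once on each side, giving four sectors, each of angle less than $\pi$.

(3) Suppose that facets of two regions overlap in dimension $d-1$ but are not equal. Then a generic point of a ridge of one region lies in the relative interior of a facet of the other. The latter region contains a half-ball at this point, contradicting (2). The second assertion follows by passing through the common facets that contain the point.

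(4) Facets of a region through one point are not parallel, so they belong to distinct neurons. Claim 3 allows at most $d$ of them, and a vertex requires at least $d$. ∎

**An Identity at a Vertex** Fix a region with pattern $S$ and piece $f'_R$. Let $A'$ be the Jacobian of this piece, and omit $S$ from the notation. For a facet belonging to neuron $i$, let $b_i=\nabla\beta_i\in\mathbb R^{d'}$, and define its **defect** as $\eta_i=|b_i|^2-|u_i|^2$.

Subtracting the covariance equations in (3) on the two sides of the facet gives $w_i\odot(2A'b_i-2Au_i+\eta_iw_i)=0$. Hence
$$A'b_i-Au_i=-\tfrac12\eta_iw_i.\tag{5}$$
Suppose that facets $i<j$ meet in a ridge. Apply (5) to the switch from $S^j$ to $S^{ij}$. The Jacobians for $S^j$ are $A'+w_jb_j^\top$ and $A+w_ju_j^\top$, and (1) gives $w_{S^j,i}=w_i+c_{ij}w_j$. Subtracting the original equation (5), we obtain
$$b_i\cdot b_j-u_i\cdot u_j=-\tfrac12c_{ij}\eta_i.\tag{6}$$

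At a vertex with neuron set $I$, any two of the $d$ facets meet in a ridge. Let $B=A'-\sum_{i\in I}e_ib_i^\top$. Expand $BB^\top$ and $Bb_i$, and subtract the corresponding expansions for $A-\sum_{i\in I}e_iu_i^\top=0$. Using (3), (5) and (6), we get
$$BB^\top=\sum_{i\in I}\eta_i\,e_i\odot\Big(w_i+e_i-\sum_{j>i}c_{ij}e_j\Big)=\sum_{i\in I}\eta_i\,e_i\odot\tilde e_i,\tag{7}$$
$$2Bb_i=-\eta_i(e_i+\tilde e_i)+\sum_{j<i}c_{ji}\eta_je_j,\tag{8}$$
where $j$ ranges over $I$.

**Claim 5.** *At a vertex, suppose that (a) at most one defect is nonzero, or (b) $B=0$. Then there is a co-isometry $\tau$ with $\tau\circ\iota=\mathrm{id}$ such that $f'_P=f_{S(P)}\circ\tau$ for every cell $P$ meeting the slice.*

*Proof.* Under (a), a nonzero defect would make the right side of (7) indefinite, by (R4). Under (b), equation (8) and (R4) give $\eta_i=0$ by induction on $i$. In either case all defects vanish, and (7) gives $B=0$.

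Define $\tau$ by $h_i\circ\tau=\beta_i$ for $i\in I$, and let $T$ be its linear part. Then $\tau\circ\iota=\mathrm{id}$ and $T^\top u_i=b_i$. The $b_i$ and the $u_i$ have the same Gram matrix by (6), so $TT^\top=I$. Since $B=0$, we have $A'=AT$, and (3) gives $f'_R=f_S\circ\tau$.

A neighboring vertex of the region shares $d-1$ facets with this one. It therefore satisfies (a) and yields a map $\tilde\tau$. The values of $\tau-\tilde\tau$ are annihilated by $A$ and by $d-1$ of the $u_i$. Since every $e_i$ is nonzero, $\tau=\tilde\tau$. By connectivity of the vertices, every facet of the region has $\beta_n=h_n\circ\tau$.

An adjacent region shares a vertex with this region. That vertex lies on a face $F$ of codimension $d$, and $\mathcal L(F)$ is spanned by functions $h_n\circ\tau$. Thus every $\beta\in\mathcal L(F)$ equals $(\beta\circ\iota)\circ\tau$. The adjacent region consequently has zero defects at this vertex and yields the same $\tau$. Continuing in this way reaches every region. ∎

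Call a chamber $C$ **good** if some slice over it has a vertex satisfying (a) or (b), and write $\tau_C$ for the resulting map. The same cells meet all slices over $C$. Over $C$, the map $f'$ is therefore constant on the convex fibers of $\tau_C$. Hence $f'=g_C\circ\tau_C$ there, where $g_C$ is a translate of the restriction of $f'$ to any of these slices.

**Claim 6.** *Some chamber is good.*

*Proof.* Take a chain of the true model that descends from a cell to a vertex. By (R2), consecutive labels differ, so each $\kappa_i$ is nonzero. Its first label determines $(k,S)$, and (R2) then shows that no other chain has the same word. The signature of this word is thus nonzero.

By Lemma 1, there are a learned component $l$ and a face $F$ of codimension $d$ such that the chains of component $l$ ending at $F$ with this word have nonzero total weight. The last label has zero covariance, so $f'$ is constant on $F$.

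The functions $\beta$ of the switches and folds containing $F$ must span $\mathcal L(F)$. To see this, extend the pieces around $F$ to the tangent cones of their cells, and use component $l$ as the prior. This multiplies the weights of all chains ending at $F$ by one positive number, so the new model has nonzero signature on our word. If the $\beta$ did not span, their hyperplanes would give a complex for the new model with no face of codimension $d$. This contradicts Lemma 1.

Let $P\supseteq F$ be a cell with pattern $S$. Each coordinate of $f'_P$ lies in $\mathcal L(F)$ up to a constant. Compose with $\iota$, which annihilates the functions of the folds. By Claim 3, the rows of $A_S$ lie in the span of the $u_{S,n}$ with $n\in I(F)$. If $|I(F)|<d$, enlarging $I(F)$ to a set of size $d$ gives some $e_i=0$, contrary to (R4). Thus $|I(F)|=d$.

It follows that $\beta\mapsto\nabla(\beta\circ\iota)$ is a bijection from $\mathcal L(F)$ to $\mathbb R^d$. The relative interior of $F$ therefore meets a slice over a chamber. The normals of the switches at the intersection point span $\mathbb R^d$, so the point is a vertex by Claim 4(3). The rows of $A'$ lie in the span of the $b_i$, and composing with $\iota$ identifies the coefficients as the $e_i$. Hence $B=0$. ∎

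**Claim 7.** *A chamber adjacent to a good chamber is good.*

*Proof.* Let $C$ be good, and let $\tilde C$ lie across a wall $W$ of codimension one, with unit normal $\nu\in\mathcal Z$. By continuity, $f'=g_C\circ\tau_C$ over $W$. Fix a vertex $v$ of a region of $g_C$. For $\zeta_0\in W$, let $z_0$ be the point over $\zeta_0$ with $\tau_C(z_0)=v$.

We first find a vertex over $\tilde C$ that approaches $z_0$. The regions over $\tilde C$ are defined by inequalities $\pm\beta\ge0$ that do not depend on the slice. Their limits over $\zeta_0$ cover that slice, so some limit $R_0$ has nonempty interior and contains $z_0$. Since $f'$ is affine on $R_0$, the set $\tau_C(R_0)$ lies in a single region of $g_C$. By Claim 4(3), $v$ is a vertex of that region, so $z_0$ is a vertex of $R_0$.

The inequalities active at $z_0$ thus have normals spanning $\mathbb R^d$. In each slice over $\tilde C$, they define a nonempty polyhedron with a vertex. Its vertices tend to $z_0$ as $\zeta\to\zeta_0$, so they eventually satisfy the remaining inequalities. We obtain a region over $\tilde C$ with a vertex whose functions satisfy
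$$\beta_i(z_0)=0\quad(i\in I),\qquad f'_R(z_0)=g_C(v).$$
There are finitely many choices of these functions, and the conditions are affine in $\zeta_0$. Hence one choice works for all $\zeta_0\in W$.

Let $S$ be the pattern of this region. The maps $\beta_i-h_i\circ\tau_C$ and $f'_R-f_S\circ\tau_C$ vanish on the image of $\iota$, so they depend only on $\zeta$. By the last display, they are constant on $W$. If $T$ is the linear part of $\tau_C$, it follows that
$$b_i=T^\top u_i+s_i\nu,\qquad A'=AT+y\nu^\top$$
for scalars $s_i$ and a vector $y$.

Put $a=AT\nu$. The equation $A'A'^\top=AA^\top$ becomes $(a+y)(a+y)^\top=aa^\top$, so $y\in\{0,-2a\}$. By (5),
$$-\tfrac12\eta_iw_i=A'b_i-Au_i=s_ia+(u_i\cdot T\nu+s_i)\,y\in\operatorname{span}(a).$$
By (R3), at most one $\eta_i$ is nonzero. This is condition (a). ∎

*Proof of Lemma 3.* By Claims 6 and 7, every chamber is good. The matrices $A_S$ that occur in $g_C$ have trivial common kernel, since at a vertex their differences include $w_iu_i^\top$ for $d$ independent vectors $u_i$.

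Let $\zeta$ be a common boundary point of chambers $C$ and $\tilde C$. Continuity gives $g_C(x+T_C\zeta)=g_{\tilde C}(x+T_{\tilde C}\zeta)$ for all $x$. By (R5), the two sides have the same pattern at almost every $x$. Thus $A_S(T_C-T_{\tilde C})\zeta=0$ for every pattern of $g_C$, and so $T_C\zeta=T_{\tilde C}\zeta$.

Hence the $\tau_C$ are the pieces of one CPA map $\tau$, and the $g_C$ are one map $g$. Finally, (3) gives $f_S(\tau_C(m'_l))=f_S(m_{k(l)})$ for every pattern of $g$. Therefore $\tau_C(m'_l)=m_{k(l)}$. ∎

### B.5 Proof of Lemma 4

Let $\lambda_{k,S,n}$ be the label of $\{h_{S,n}=0\}$ under $f_S$ and component $k$. We compute the learner's signature on the word $(\lambda_{k,S},\lambda_{k,S,n})$.

The two chains ending at an idle facet cancel. By (3), the hyperplane of a fold contains every $m'_l$, so its label has the same mean as the label of the adjacent cell. Folds therefore do not contribute, because $h_{S,n}(m_k)\ne0$ and, by (R2), $A_Su_{S,n}\ne0$.

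A switch of neuron $j$ next to a cell with pattern $S$ has $\beta=h_{S,j}\circ\tau_C$ for some chamber $C$. By Lemma 3, its label for component $l$ is $\lambda_{k(l),S,j}$. By (R2), it contributes only if $j=n$ and $k(l)=k$. Its vector $\kappa$ is then $\pm\sigma_k^2A_Su_{S,n}/|u_{S,n}|$, according to the sign of $\beta$ on the cell.

Among the switches of $n$ next to cells with pattern $S$, let $\Gamma^+_{S,n}$ be the union of those for which this sign is $S_n$, and let $\Gamma^-_{S,n}$ be the union of the others. Let $\Gamma_{S,n}$ be the corresponding facet of the true cell, or the empty set if there is none. Lemma 1 gives
$$\sum_{l:\,k(l)=k}\pi'_l\big(\gamma'_l(\Gamma^+_{S,n})-\gamma'_l(\Gamma^-_{S,n})\big)=\pi_k\gamma_k(\Gamma_{S,n}).\tag{9}$$

We now show by induction on $n$ that the pattern of $g$ agrees almost everywhere with that of $f$. Suppose this holds for the first $n-1$ entries, and let $K$ be a full-dimensional polyhedron defined by fixing them. On $K$, the true preactivation of neuron $n$ is an affine function $h$. Entry $n$ of the pattern of $g$ can change only across $\{h=0\}$.

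If $h$ has constant sign in the interior of $K$, then this entry is correct, since $g$ uses only realized patterns. Otherwise, some nonempty $\Gamma_{S,n}$ bounds a true cell in $K$, and (9) shows that $\Gamma^+_{S,n}$ is nonempty. Thus $g$ switches neuron $n$ in $K$ with the correct orientation, and the entry is correct on both sides. This completes the induction. Hence $g=f$, and every $\Gamma^-_{S,n}$ is empty.

Summing the signature of $(\lambda_{k,S})$ over all $S$, and then over those with $S_n=+$, gives the first two identities in (4). Summing (9) over the patterns with $S_n=+$ gives the third. ∎

## C DEFERRED PROOFS (APPLICATIONS)

### C.1 Proof of Theorem 2

We may assume that every hidden width exceeds $d$. We check the conditions for all wide patterns, of which there are finitely many. We repeatedly use that a polynomial which is nonzero somewhere is nonzero almost everywhere.

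For fixed weights, any pattern $S$, and any $k$, the map from the hidden biases to $(h_{S,n}(m_k))_n$ is a triangular affine bijection. Hence almost surely no $h_{S,n}$ vanishes at a mean.

**(R1) and (R2).** Fix a wide $S$. If the output of one layer is an injective function of $x$, then the preactivations of the next layer can be any affine functions. For almost every choice, that layer is again injective. Thus (R1) holds almost surely, and the output layer can make $f_S$ any affine map.

By (R1), two distinct intersections in (R2) either have different direction spaces or are different points. Almost every $A_S$ distinguishes their covariances in the first case and their means in the second.

**(R3).** Let $p\ge2$. The vector $w_{S,n}$ is $\pm(1-\alpha)$ times the derivative of the network output with respect to the output of neuron $n$. Restrict to two output coordinates. In the last hidden layer, these derivatives are arbitrary vectors in $\mathbb R^2$. If they are pairwise independent in one layer, then they are arbitrary in the preceding layer, because at least two slopes are nonzero. So they can all be made pairwise independent.

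**(R4).** Consider the derivatives of a layer's outputs with respect to $x$ and to an additive perturbation of the output of neuron $i$. These $d+1$ vectors are independent in the layer of $i$, which has $d$ other nonzero slopes. Almost surely they remain independent in each later hidden layer, since it has more than $d$ nonzero slopes. The output weights can therefore make $(A_S,w_{S,i})$ arbitrary without changing any $u_{S,j}$ or $c_{S,ij}$. By (2), they can make $(e_i,\tilde e_i)$ arbitrary, which proves (R4).

The same freedom shows that, almost surely,
$$\operatorname{rank}A_S\ge2,\quad\text{and}\quad A_S(m_{\tilde k}-m_k),\ w_{S,i}\ \text{ are independent for }k\ne\tilde k.\tag{10}$$

**(R5).** Let $Y,\tilde Y$ be the Jacobians of a layer's outputs under $S,\tilde S$. In the first layer where the patterns differ, $Y=DM$ and $\tilde Y=\tilde DM$, where $M$ is arbitrary and $D,\tilde D$ are the diagonal matrices of slopes. These matrices are not proportional, since they differ and both have largest entry $1$.

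For almost every $M$, the two column spaces are different. If the supports of $D$ and $\tilde D$ differ, some coordinate vanishes on exactly one column space. If the supports agree, we use that a non-scalar matrix on a space of dimension greater than $d$ does not preserve a generic $d$-dimensional subspace. Thus $\operatorname{rank}[Y,\tilde Y]>d$.

This inequality passes to the next hidden layer for almost all weights. For a witness, give one neuron with nonzero slope under $\tilde S$ a row that annihilates $Y$ but not $\tilde Y$, and use $d$ other neurons to keep $Y$ injective. At the output, take one row that annihilates $Y$ but not $\tilde Y$, and another that does not annihilate $Y$. The resulting matrices in (R5) are independent.

**(R6).** Fix weights satisfying (R3), (R5) and (10), and let $(k,S)\ne(\tilde k,\tilde S)$. The matrix $\Delta V$ is nonzero and does not depend on the biases. If $S=\tilde S$, it is semidefinite of rank at least two, so its quadratic form vanishes on no hyperplane.

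In general, a nonzero quadratic form vanishes on at most two hyperplanes. The hypothesis of (R6) therefore confines $\Delta a$ to at most two fixed lines through the origin. Flipping the differing entries in increasing order in (1) gives
$$\Delta a=A_S(m_{\tilde k}-m_k)+\sum_{n:\,S_n\ne\tilde S_n}w_{S,n}\,h_{\tilde S,n}(m_{\tilde k}).$$
The numbers $h_{\tilde S,n}(m_{\tilde k})$ vary freely with the biases. If at least two entries differ, then $\Delta a$ almost surely avoids these lines, by (R3). If one entry differs and $k\ne\tilde k$, the same holds by (10). This proves (R6).

For $p\ge2$, almost every live network thus gives a regular model, and Theorem 1 applies.

For $p=1$, (R1) still holds almost surely, and $(A_S,w_{S,n})$ can still be made arbitrary. Since $d\ge2$, the gradients $A_S$ and $A_S+w_{S,n}u_n^\top$ on the two sides of a first-layer facet are almost surely independent. Proposition 1 applies. ∎

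### C.2 Proof of Claim 1

Any $q$ hyperplanes divide $\mathbb R^d$ into at most $(q+1)^d$ cells, so the first $r$ layers have at most $(q+1)^{dr}$ cells. Condition on the earlier layers, and on each weight–bias vector of layer $r$ up to sign. This determines these cells, and on each of them the signs in layer $r$ are independent and uniform. The probability that at most $d$ signs are positive is
$$2^{-q}\sum_{i\le d}\binom qi\le2^{-q}(q+1)^d.$$
A union bound over the cells and layers proves the claim. ∎
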